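# Solving Zero-Sum Games from Sign Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sign pattern of a symmetric zero-sum game is a directed graph that records which strategy beats which. We call the pattern *sign-solvable* if it determines the set of pure strategies used in optimal play, and we characterize all such patterns. The main theorem states that a connected pattern forces every strategy to be used if and only if it is strongly connected and has no strongly connected subgraph with an even number of vertices. These patterns are the coexistence networks of the antisymmetric Lotka–Volterra equation. We generate them by one local operation and its mirror image. We also prove that each of them with at least three vertices arises from a Hamiltonian one by deleting arcs of the Hamiltonian cycle, which Geiger, Knebel, and Frey had verified for up to nine vertices. For a pattern with $n$ vertices and $\gamma$ arcs, a combinatorial algorithm tests sign-solvability and, if it holds, finds the strategies used in optimal play in $\mathrm O(n(n+\gamma))$ time. We also classify the sign-solvable matrix games and the linear programs in inequality form whose optimal partition is determined by signs.

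## 1 Introduction

A symmetric zero-sum game is specified by a real skew-symmetric matrix $A$. Its optimal strategies are, up to scaling, the solutions of

$$Ax\le 0,\qquad x\ge 0,\qquad x\neq 0 .$$

A pure strategy is *essential* if it has positive weight in some optimal strategy, and $E(A)$ denotes the set of essential strategies. This set has several interpretations. In the self-dual form of a linear program [4], it gives the optimal partition. For majority margins in an election, it is the essential set of Dutta and Laslier [6]. In the antisymmetric Lotka–Volterra equation $\dot x_i=x_i(Ax)_i$, it is the set of surviving species [12].

One often knows which strategy beats which without knowing by how much. Let $D$ be the directed graph that has an arc $(i,j)$ when $a_{ij}>0$, and let $\mathcal Q(D)$ be the set of all skew-symmetric matrices with this graph. We say that $D$ is *sign-solvable* if $E(A)$ is the same for all $A\in\mathcal Q(D)$.

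Questions of this kind belong to qualitative matrix theory [3]. The linear systems whose signs force a unique positive solution have a recursive structure, due to Gorman [8] and Klee [11]. Sign-nonsingularity of a square matrix amounts to the absence of even directed cycles, which was characterized by Robertson, Seymour, and Thomas [17] and by McCuaig [14]. Iwata and Kakimura [9] brought the subject to optimization. They showed that it is hard to decide whether signs determine the sign patterns of all optimal solutions of a linear program. They then solved combinatorially a subclass defined by totally sign-nonsingular matrices. In all these works the entries vary independently, and the underlying graphs are bipartite. In a symmetric game the entries are tied in pairs, and odd cycles become decisive.

The central case is that of a *coexistence network*, a connected pattern in which every strategy is essential for all magnitudes. Rock–paper–scissors is the smallest nontrivial example. For a fixed matrix, Kaplansky [10] expressed complete mixing by the signs of Pfaffians. Geiger, Knebel, and Frey [7] introduced coexistence networks, related them to Pfaffian orientations, and identified those with a directed Hamiltonian cycle. They checked by computer that all coexistence networks with at most nine vertices are obtained from Hamiltonian ones. The recent algorithm of Pant and Singh [16] for Pfaffian recognition provides a randomized test of the Pfaffian condition, but not a description of these networks.

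In this paper, we prove that the coexistence networks are exactly the strongly connected digraphs in which every strongly connected subgraph has odd order (Theorem 4.1). We construct all of them recursively (Theorem 5.4), and establish the observation of [7] for every number of vertices (Theorem 5.5). As a consequence, a factor-critical graph with a universal vertex added is Pfaffian if and only if the original graph has a circular drawing in which no maximum matching crosses itself (Theorem 5.7).

We then characterize all sign-solvable patterns. One deterministic algorithm recognizes and solves them in $\mathrm O(n(n+\gamma))$ time, where $n$ and $\gamma$ are the numbers of vertices and arcs (Theorem 6.2). No nondegeneracy assumption is needed. Two neighboring questions are intractable: whether one given strategy is always essential, and whether signs determine the supports of *all* optimal strategies (Theorem 3.1). The latter property is the literal analogue of the definition in [9]. It implies ours, so the algorithm also finds the sign pattern of an optimal strategy whenever that property holds.

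These results settle the corresponding questions for linear programs in inequality form (Corollary 7.1) and for matrix games without symmetry (Theorem 7.2). The characterization of coexistence also extends to Volterra's predator–prey systems with skew-symmetric interactions and self-limitation (Theorem 8.1). For this last extension we do not give a recognition algorithm.

The paper proceeds as follows. Section 2 translates optimality into the language of directed graphs, and Section 3 gives examples and the hardness results. Sections 4 and 5 characterize and construct the coexistence networks. Section 6 presents the algorithm. Sections 7 and 8 treat linear programs, matrix games, and Volterra systems.

## 2 Skew-Symmetric Matrices and Directed Graphs

Our digraphs have no loops. A *pattern* is a digraph $D$ without cycles of length two, and $V$ denotes its vertex set. We write $D[X]$ for the subgraph induced by $X\subseteq V$, and $A[X]$ for the corresponding principal submatrix. The words *connected* and *component* refer to the underlying undirected graph, and *strong* means strongly connected. A nonempty set $S$ is a *strong set* if $D[S]$ is strong. Every singleton is a strong set.

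An *ear* of a strong set $S$ is a directed walk $v_0,v_1,\dots,v_l$ with $l\ge2$ whose ends lie in $S$ and whose interior vertices are distinct and lie outside $S$. The two ends may coincide. Adding an ear to a strong set gives a strong set. In a strong digraph, every strong set other than $V$ has an ear. We also use the standard fact that a digraph has a circulation positive on every arc if and only if all its components are strong.

If $x$ and $x'$ are optimal for $A$, then $x'^\top Ax=-x^\top Ax'$ is both nonpositive and nonnegative, and hence zero. Therefore, $(Ax)_i<0$ for an optimal $x$ implies $i\notin E(A)$.

**Proposition 2.1** (Tucker [18]). *Every skew-symmetric matrix $A$ has an optimal strategy $x$ with $x-Ax>0$.*

We call such an $x$ *strictly complementary*. Its support is $E(A)$.

For $A\in\mathcal Q(D)$ and a real vector $x$, assign to each arc $(i,j)$ the flow

$$f_{ij}=x_ia_{ij}x_j. \tag{1}$$

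The net outflow at $i$ is $x_i(Ax)_i$.

**Lemma 2.2.** *Let $X\subseteq V$ be nonempty.*

(a) *The set $X$ is the support of an optimal strategy for some $A\in\mathcal Q(D)$ if and only if every component of $D[X]$ is strong and every vertex outside $X$ that sends an arc to $X$ also receives an arc from $X$.*

(b) *We have $X=E(A)$ for some $A\in\mathcal Q(D)$ if and only if every component of $D[X]$ is strong and every vertex outside $X$ receives an arc from $X$.*

*Proof.* If $x$ is optimal with support $X$, then $Ax$ vanishes on $X$, and so (1) is a positive circulation on $D[X]$. The conditions on a vertex $y\notin X$ follow from $(Ax)_y\le0$ in (a), and from $(Ax)_y<0$ for a strictly complementary $x$ in (b).

Conversely, let $x$ be the characteristic vector of $X$. Weight the arcs of $D[X]$ by a positive circulation, the arcs leaving $X$ by $|V|$, and all other arcs by $1$. Then $(Ax)_y<0$ if $y\notin X$ receives an arc from $X$, and $(Ax)_y=0$ for every other $y$. □

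## 3 Sign-Solvability of Symmetric Games

By Lemma 2.2, a pattern is sign-solvable precisely when only one set satisfies the condition in (b).

**Example 1.** A directed cycle of odd length is a coexistence network, and so is the union of two directed triangles with one common vertex. The union of three directed triangles with one common arc is not, because each triangle is a possible essential set. This last pattern is strong, has odd order, and has no even directed cycle.

**Example 2.** The directed cycle $w_1,w_2,w_3,w_4$ has three possible essential sets, namely $\{w_1,w_3\}$, $\{w_2,w_4\}$, and the whole cycle. Add a disjoint directed triangle $T$ and an arc from $T$ to $w_1$. The resulting pattern is sign-solvable, with essential set $T\cup\{w_2,w_4\}$.

We first show that two variants of the problem are hard. The first reduction follows a familiar scheme for kernels of digraphs [5]. The second is close in spirit to the hardness of recognizing convex geometries from implications [2].

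**Theorem 3.1.**

(a) *Deciding whether a given vertex is essential for some $A\in\mathcal Q(D)$ is NP-complete. Deciding whether it is essential for every $A\in\mathcal Q(D)$ is co-NP-complete.*

(b) *Deciding whether the family of supports of optimal strategies is the same for all $A\in\mathcal Q(D)$ is co-NP-hard, even if $D$ is bipartite and sign-solvable.*

*Proof.* Take a CNF formula with nonempty clauses and literals $\ell_i,\bar\ell_i$ for $i=1,\dots,k$, where $k\ge2$.

**(a)** Membership in the two classes follows from Lemma 2.2 (b). Create a vertex for each literal and each clause, and two further vertices $s,s'$. For each $i$, create a directed cycle $w_1,\dots,w_4$ and arcs $(w_1,\ell_i)$ and $(w_2,\bar\ell_i)$. Add arcs from each literal to the clauses containing it, from each clause to $s$, and from $s$ to $s'$.

A possible essential set $X$ is obtained by choosing one of the three sets of Example 2 on each cycle. Any other vertex then lies in $X$ exactly when none of its in-neighbors does. Thus the literals in $X$ form an arbitrary consistent set, and $s\in X$ if and only if they meet every clause. Hence $s$ is sometimes essential if and only if the formula is satisfiable, and $s'$ is always essential if and only if it is not.

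**(b)** Let $X^*$ consist of the literals and new vertices $p_1,\dots,p_k$, with indices modulo $k$. A *rule* $(p,N)$ is represented by a new vertex that sends an arc to $p$ and receives an arc from each member of $N$. Use the rules

$$(p_i,\{p_{i+1},\ell_i\}),\qquad (p_i,\{p_{i+1},\bar\ell_i\}),\qquad (p_1,C)\ \text{ for each clause } C.$$

The pattern is bipartite. By Lemma 2.2 (b), an essential set contains all literals, hence no rule vertex, and hence all $p_i$. Thus it is always $X^*$.

Suppose that the formula is satisfiable. Let $X$ consist of all $p_i$ and the true literals of a satisfying assignment. By Lemma 2.2 (a), $X$ is an optimal support for some matrix. Now give weight $2$ to the arcs leaving rule vertices and weight $1$ to the others. An optimal strategy with support $X$ would satisfy $2x_{p_i}\le x_{p_{i+1}}$ for every $i$, which is impossible.

Suppose that the formula is unsatisfiable, and let $X\subseteq X^*$ be an optimal support for some matrix. For every rule $(p,N)$ with $p\in X$, the set $N$ meets $X$. There is an $i$ such that $p_i\notin X$ or $\ell_i,\bar\ell_i\in X$, since otherwise the literals in $X$ would be consistent and meet every clause. List $X$ with its literals first, followed by its other members in the order $p_i,p_{i-1},\dots,p_{i+1}$. For every rule $(p,N)$ with $p\in X$, some member of $N$ precedes $p$ in the list. For any $A\in\mathcal Q(D)$ and sufficiently small $\varepsilon>0$, giving weight $\varepsilon^t$ to the $t$th member therefore yields an optimal strategy with support $X$. □

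## 4 Totally Odd Digraphs

We say that a digraph is *totally odd* if it is strong and all its strong sets have odd cardinality. Such a digraph has no cycle of length two. Every strong subgraph of a totally odd digraph is totally odd.

**Theorem 4.1.** *For a connected pattern $D$, the following conditions are equivalent.*

(i) *The pattern $D$ is a coexistence network.*

(ii) *For every $A\in\mathcal Q(D)$, the kernel of $A$ is spanned by a positive vector.*

(iii) *The pattern $D$ is totally odd.*

*Proof.* **(i) ⇒ (ii).** A positive optimal strategy lies in the kernel of $A$. Suppose that the kernel has dimension at least two. Then it contains a nonzero vector $x\ge0$ whose support $X$ is not $V$. Since $D$ is connected, some $y\notin X$ is adjacent to $X$. As $(Ax)_y=0$, there is an arc $(u,y)$ with $u\in X$.

Increase the weight of this arc to obtain $A'\in\mathcal Q(D)$. Since $x_y=0$, only the $y$th entry of $Ax$ changes, and it becomes negative. Thus $x$ is optimal for $A'$ and $y\notin E(A')$, contradicting (i).

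**(ii) ⇒ (iii).** A positive kernel vector gives a positive circulation by (1), so $D$ is strong. A skew-symmetric matrix has even rank, so $|V|$ is odd.

Suppose that there is an even strong set, and let $S_0$ be a largest one. Adding ears one at a time, we obtain strong sets

$$S_0\subsetneq S_1\subsetneq\dots\subsetneq S_t=V,\qquad t\ge1 .$$

The sets $S_1,\dots,S_t$ are all odd. Hence the first ear has an even number of arcs, and every later ear has an odd number of arcs.

We define $\sigma\in\{1,-1\}^V$ ear by ear, starting with $\sigma=1$ on $S_0$. Along the first ear we let $\sigma$ alternate, which is possible because its length is even. Along a later ear, we keep $\sigma$ constant if the two ends have the same sign. Otherwise we let it alternate, which is possible because the length is odd.

Let $D'$ arise from $D$ by reversing all arcs whose ends have different signs. This leaves $D[S_0]$ unchanged, and it either preserves or reverses each ear as a whole. Hence $D'$ is strong. A positive circulation on $D'$ defines $A'\in\mathcal Q(D')$ with $A'\mathbf 1=0$. With $\Sigma=\operatorname{diag}(\sigma)$, the matrix $\Sigma A'\Sigma$ belongs to $\mathcal Q(D)$ and annihilates $\sigma$. Since $\sigma$ has entries of both signs, this contradicts (ii).

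**(iii) ⇒ (i).** Suppose that $X=E(A)\ne V$ for some $A\in\mathcal Q(D)$. By Lemma 2.2, each component of $D[X]$ is strong, and hence odd. As $D$ is strong, each component receives an arc from a vertex outside $X$. Each vertex outside $X$ in turn receives an arc from a component. Following these arcs backward, we find a cyclic sequence

$$C_1\to y_1\to C_2\to y_2\to\dots\to C_r\to y_r\to C_1 \tag{2}$$

of distinct components $C_i$ and distinct vertices $y_i\notin X$, where $r\ge1$. Its union is a strong set of even cardinality $\sum_i(|C_i|+1)$, a contradiction. □

## 5 Structure of Totally Odd Digraphs

Total oddness is a condition on exponentially many sets. In this section, we reduce it to a local operation.

### 5.1 Links

An arc $(p,q)$ of a strong pattern $D$ is a *link* if it is the only arc leaving $p$ and the only arc entering $q$. The in-neighbors of $p$ are the *inputs* of the link, and the out-neighbors of $q$ are its *outputs*. A link is *pendant* if it has only one input or only one output.

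To *bypass* a link, we delete $p$ and $q$ and add the arc $(i,j)$, unless already present, for every input $i$ and output $j\neq i$.

**Lemma 5.1.** *Let $D'$ be obtained from a strong pattern $D$ by bypassing a link $(p,q)$. Then $D'$ is strong, and it is totally odd if and only if $D$ is.*

*Proof.* A strong set of $D$ with more than one vertex contains both or neither of $p$ and $q$, and it is not $\{p,q\}$. Removing $p$ and $q$ from it leaves a strong set of $D'$ of the same parity.

Conversely, let $X$ be a strong set of $D'$. Either $X$ is strong in $D$, or $D'[X]$ contains a new arc and $X\cup\{p,q\}$ is strong in $D$. □

**Lemma 5.2.** *A totally odd digraph with at least three vertices has a link.*

*Proof.* Let $S$ be maximal among the strong sets other than $V$. Every ear of $S$ covers $V\setminus S$. Let $v_1,\dots,v_k$ be the interior vertices of one ear, in order. Then $k$ is even.

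No arc goes from $S$ to $v_i$ with $i>1$, from $v_i$ with $i<k$ to $S$, or from $v_i$ to $v_j$ with $j>i+1$. Any such arc would give an ear that misses a vertex. Call $(v_j,v_i)$ a *back arc* if $i<j$. A back arc makes $\{v_i,\dots,v_j\}$ strong, so $j-i$ is even.

If there is no back arc, then $(v_1,v_2)$ is a link. Otherwise, choose a back arc $(v_j,v_i)$ with $j$ smallest. Then $j\ge3$, and $(v_{j-2},v_{j-1})$ is the only arc leaving $v_{j-2}$. Another arc entering $v_{j-1}$ would be a back arc $(v_l,v_{j-1})$ with $l>j$ and $l-i$ odd. This would make $\{v_i,\dots,v_l\}$ an even strong set. Hence $(v_{j-2},v_{j-1})$ is a link. □

**Lemma 5.3.** *A totally odd digraph $D$ with at least three vertices has a pendant link.*

*Proof.* Assume that every link has at least two inputs and at least two outputs. Then distinct links are vertex-disjoint, since a link whose tail is the head of another link has only one input.

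Say that one link *precedes* another if an arc goes from the head of the first to the tail of the second. This relation is acyclic, because a cycle of links would be an even strong set.

Let $N$ be the set of vertices in no link. Its cardinality is odd. By Lemma 5.2 and acyclicity, there is a link preceded by no other. Its inputs lie in $N$, so $|N|\ge3$.

Define a digraph $D'$ on $N$ with an arc $(i,j)$, $i\ne j$, whenever $D$ has a path from $i$ to $j$ with no interior vertex in $N$. The interior of such a path is a union of links. Thus $D'$ is strong, and every strong set of $D'$ becomes a strong set of $D$ when suitable links are added. Hence $D'$ is totally odd, and it has a link $(z,w)$ by Lemma 5.2.

We claim that $w$ is not an output of any link of $D$. Suppose that it is. Going backward from that link, we reach a link $\lambda$ preceded by no other. Every input of $\lambda$ lies in $N$ and reaches $w$ through links. It is therefore $w$ or an in-neighbor of $w$ in $D'$. Hence the inputs of $\lambda$ are exactly $z$ and $w$.

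Going forward from $\lambda$, we reach a link $\mu$ that precedes no other. Every output of $\mu$ lies in $N$ and is reached from $z$ through links. Hence the outputs of $\mu$ are exactly $z$ and $w$. The chain of links from $\lambda$ to $\mu$, together with $z$ and $w$, is then an even strong set. This proves the claim.

By reversing all arcs, we see likewise that $z$ is not an input of any link of $D$. Thus all in-neighbors of $w$ and all out-neighbors of $z$ in $D$ lie in $N$. It follows that $(z,w)$ is a link of $D$, which contradicts $z,w\in N$. □

Let $z$ be a vertex of a strong pattern, and let $O$ be a nonempty set each of whose members is $z$ or an out-neighbor of $z$. A *forward extension* at $z$ with outputs $O$ is the following operation.

- Add two vertices $p,q$, the arcs $(z,p)$ and $(p,q)$, and the arcs $(q,j)$ for all $j\in O$.
- Delete some, possibly none, of the arcs $(z,j)$ with $j\in O$.

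A *backward extension* is the same operation with all directions reversed. The result is a strong pattern. Extensions are exactly the inverses of bypassing pendant links, so Lemmas 5.1 and 5.3 give the following theorem.

**Theorem 5.4.** *A pattern is a coexistence network if and only if it can be obtained from a single vertex by forward and backward extensions.*

### 5.2 Hamiltonian Completion

We can now prove the statement that was checked for at most nine vertices in [7].

**Theorem 5.5.** *Every coexistence network $D$ with at least three vertices is obtained from a coexistence network with a directed Hamiltonian cycle by deleting some, possibly none, of the arcs of that cycle. Conversely, deleting arcs from a coexistence network gives a coexistence network if and only if the result is strong.*

*Proof.* The second assertion follows from Theorem 4.1. For the first, we construct by induction a totally odd digraph $H\supseteq D$ on the same vertex set with a directed Hamiltonian cycle. To start the induction, we regard a single vertex as a cycle in which the vertex is its own successor.

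By Theorem 5.4 and symmetry, we may assume that $D$ is a forward extension of $D'$ at $z$ with outputs $O$. Let $H'$ be the digraph constructed for $D'$, and let $z^+$ be the successor of $z$ on its cycle. Define $H$ as the forward extension of $H'$ at $z$ with outputs $O\cup\{z^+\}$ in which no arc is deleted. Then $H$ is totally odd and contains $D$. Inserting $p,q$ between $z$ and $z^+$ gives a Hamiltonian cycle of $H$.

The union of $D$ and this cycle is a strong subgraph of $H$, and hence a coexistence network. □

Number the vertices of $H$ as $v_0,\dots,v_{n-1}$ along the cycle, starting anywhere. An arc $(v_0,v_i)$ lies on the cycle $v_0,v_i,\dots,v_{n-1}$, which has $n-i+1$ vertices. Therefore,

$$(v_0,v_i)\text{ is an arc only if } i\text{ is odd.} \tag{3}$$

**Corollary 5.6.** *The maximum number of arcs in a coexistence network with $2k+1$ vertices is $k(k+5)/2$.*

*Proof.* By (3) and its mirror image, all in-degrees and out-degrees of a coexistence network with $2k-1$ vertices are at most $k-1$. An extension therefore adds at most $k+2$ arcs, and summing gives the bound. It is attained by the pattern with arcs $(z,p_i)$, $(p_i,q_i)$, $(q_i,z)$ for $1\le i\le k$, and $(q_i,p_j)$ for $i<j$. Each of its strong sets is a singleton or consists of $z$ and some pairs $\{p_i,q_i\}$. □

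### 5.3 Pfaffian Orientations

An undirected graph $G$ is *factor-critical* if $G-v$ has a perfect matching for every vertex $v$. A graph is *Pfaffian* if it has an orientation in which all perfect matchings contribute terms of the same sign to the Pfaffian. See [13] for these notions.

We use two standard facts. First, if the vertices are placed in order on a circle, the term of a perfect matching $M$ is $(-1)^{\operatorname{cr}(M)}\prod_{ij\in M,\,i<j}a_{ij}$, where $\operatorname{cr}(M)$ counts crossing pairs of chords. Second, for a skew-symmetric matrix $A$ indexed by $V=\{1,\dots,n\}$ with $n$ odd, the vector

$$x_v=(-1)^{v+1}\operatorname{Pf}A[V\setminus\{v\}] \tag{4}$$

lies in the kernel, and it is nonzero if $A$ has rank $n-1$. In particular, Theorem 4.1 (ii) implies that the underlying graph of a coexistence network is factor-critical.

Norine [15] characterized Pfaffian graphs by drawings in which every perfect matching has an even number of crossings. In the present setting, the crossings within $G$ can be removed altogether. The equivalence of (i) and (ii) below is essentially the connection found in [7]. The new condition is (iii).

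**Theorem 5.7.** *Let $G$ be factor-critical, and let $G^+$ be obtained by adding a vertex adjacent to all vertices of $G$. The following conditions are equivalent.*

(i) *Some orientation of $G$ is a coexistence network.*

(ii) *The graph $G^+$ is Pfaffian.*

(iii) *The vertices of $G$ can be placed on a circle so that no maximum matching of $G$ contains two crossing chords.*

*Proof.* **(iii) ⇒ (ii).** Number the vertices $1,\dots,n$ around the circle, and give the new vertex the number $n+1$. Put $a_{ij}=1$ for the edges of $G$ with $i<j$, and $a_{v,n+1}=(-1)^{v-1}$. In a perfect matching that joins $v$ to $n+1$, the number of crossings has the parity of $v-1$. Hence all terms are positive.

**(ii) ⇒ (i).** Reversing all arcs at a vertex preserves the Pfaffian property of an orientation. We may therefore assume that all arcs at the new vertex enter it. Let $D$ be the resulting orientation of $G$. Expansion of the Pfaffian along the new vertex shows that all terms of all entries of (4) have the same sign for $A\in\mathcal Q(D)$. Each entry has at least one term, so $A$ has a positive kernel vector.

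**(i) ⇒ (iii).** We show by induction that the cyclic order in the proof of Theorem 5.5 works for the underlying graph of $H$. It then works for $G$. Keep the notation of that proof, so that $z,p,q$ are consecutive. Let $M$ be a matching of $H$ that misses just one vertex.

Suppose that $M$ has an edge inside $\{z,p,q\}$. This edge crosses no other edge of $M$, because $p$ has no neighbors besides $z$ and $q$. Deleting it and identifying the three vertices gives a maximum matching of $H'$ with the same crossings. By induction there are none.

Otherwise, $M$ misses $p$, and $M=M_0\cup\{qj,zy\}$, where $(z,j)$ is an arc of $H'$. Both $M_0\cup\{zj\}$ and $M_0\cup\{zy\}$ are maximum matchings of $H'$ and have no crossings. Thus only $qj$ and $zy$ could cross, and they do so only if $y$ comes between $z$ and $j$ along the cycle.

By (3), an even number of vertices of $H'$ come between $z$ and $j$. No edge of $M_0$ joins them to the other vertices, and $y$ is the only vertex missed by $M_0\cup\{zj\}$. Hence $y$ is not among them. □

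## 6 Solving Symmetric Games

We now turn to arbitrary patterns. A *source component* is a strong set that no arc enters. Every nonempty digraph has one. For a source component $C$, let $\Gamma(C)$ be the set of vertices outside $C$ that receive an arc from $C$. Recursion on source components is a standard device for kernels and in argumentation theory [1].

**Lemma 6.1.** *Let $C$ be a source component of a pattern $D$, and put $R=V\setminus(C\cup\Gamma(C))$.*

(a) *If $D[C]$ is not totally odd, then $D$ is not sign-solvable.*

(b) *If $D[C]$ is totally odd, then $E(A)=C\cup E(A[R])$ for every $A\in\mathcal Q(D)$, where $E(A[\emptyset])=\emptyset$.*

*Proof.* Let $x$ be strictly complementary for $A[C]$, extended by zeros. Since no arc enters $C$, it is optimal for $A$. Hence $E(A)\cap C=E(A[C])$.

**(a)** By Lemma 2.2, we have $E(A[C])=C$ for some $A$. By Theorem 4.1, this fails for some other $A$.

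**(b)** By Theorem 4.1, $x$ is positive on $C$. Thus $Ax$ is negative on $\Gamma(C)$ and zero elsewhere. Let $x'$ be strictly complementary for $A[R]$, extended by zeros, with $x'=0$ if $R$ is empty. No arc joins $C$ and $R$. Hence $x+\varepsilon x'$ is strictly complementary for $A$ when $\varepsilon>0$ is small. □

This lemma leads to the following algorithm.

**Algorithm:** $\mathsf{Essential}(D)$

**Step 0:** Set $E=\emptyset$.

**Step 1:** If $D$ has no vertices, then return $E$. Otherwise, find a source component $C$, and let $H$ be a copy of $D[C]$.

**Step 2:** (Testing total oddness) While $H$ has more than one vertex, do the following. If $H$ has a cycle of length two or has no pendant link, then return that the input is not sign-solvable. Otherwise, bypass a pendant link of $H$.

**Step 3:** Add $C$ to $E$, delete $C\cup\Gamma(C)$ from $D$, and go to Step 1.

**Theorem 6.2.** *A pattern is sign-solvable if and only if every source component met by Algorithm $\mathsf{Essential}$ is totally odd, regardless of the choices made. For a pattern with $n$ vertices and $\gamma$ arcs, the algorithm decides sign-solvability in $\mathrm O(n(n+\gamma))$ time. If the pattern is sign-solvable, it returns the common essential set, which is the support of an optimal strategy for every $A\in\mathcal Q(D)$.*

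*Proof.* By Lemmas 5.1 and 5.3, Step 2 reaches a single vertex exactly when $D[C]$ is totally odd. Correctness then follows from Lemma 6.1 by induction on $n$.

Steps 1 and 3 take linear time and are executed at most $n+1$ times. Bypassing a pendant link does not increase the number of arcs, so each iteration of Step 2 takes $\mathrm O(n+\gamma)$ time. The sets $C$ are disjoint and each bypass removes two vertices. Hence there are at most $n/2$ bypasses in total. □

## 7 Linear Programs and Matrix Games

In this section, $B$ is a rectangular matrix. A *realization* of a matrix or vector is one with the same signs, with all magnitudes chosen independently.

### 7.1 Linear Programs

Consider the dual pair

$$\max\{cx\mid Bx\le b,\ x\ge0\},\qquad \min\{yb\mid yB\ge c,\ y\ge0\}.$$

When optimal solutions exist, the *optimal partition* records which of the variables $x_j$ and $y_i$ are positive in some optimal solution. Dantzig's game [4] has the matrix

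$$A=\begin{pmatrix}O&B&-b\\-B^\top&O&c^\top\\ b^\top&-c&0\end{pmatrix}.$$

Let $D$ be its pattern and $\tau$ its last index. The matrices in $\mathcal Q(D)$ correspond exactly to the realizations of $(B,b,c)$. By linear programming duality, the optimal strategies whose last entry is $1$ are the pairs of optimal solutions. Thus $\tau\in E(A)$ if and only if optimal solutions exist, and then $E(A)\setminus\{\tau\}$ gives the optimal partition. Theorem 6.2 yields the following.

**Corollary 7.1.** *All realizations of $(B,b,c)$ have optimal solutions and the same optimal partition if and only if Algorithm $\mathsf{Essential}(D)$ returns a set containing $\tau$. In that case, the returned set gives the partition.*

Equality constraints are not covered by this corollary, because splitting an equation into two inequalities ties the magnitudes in two rows.

### 7.2 Matrix Games

In the matrix game $B$, the row player maximizes. We call $B$ *sign-solvable* if the sets of essential rows and essential columns are the same for all realizations. Here the sign of the value may depend on the realization, so we cannot simply appeal to Corollary 7.1. It turns out that only cyclic versions of matching pennies behave in this way.

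**Theorem 7.2.** *A matrix game $B$ is sign-solvable if and only if one of the following holds after permuting rows and columns.*

(i) *The pattern of $\begin{pmatrix}O&B\\-B^\top&O\end{pmatrix}$ is sign-solvable, and its essential set contains both a row and a column of $B$.*

(ii) *One of $B$ and $-B^\top$ has the form $\begin{pmatrix}T\\N\end{pmatrix}$, where $T$ is a square triangular matrix with positive diagonal, and all other entries of $T$ and $N$ are nonpositive. The block $N$ may be absent.*

(iii) *The matrix $B$ is square of order $k\ge2$, and its nonzero entries are $b_{ii}>0$ and $b_{i,i+1}<0$, with indices modulo $k$.*

*Proof.* The optimal strategies of the symmetric game in (i) are the nonzero pairs $(p,q)\ge0$ with $p^\top B\ge0$ and $Bq\le0$. Both $p$ and $q$ can be nonzero exactly when $B$ has value zero, and then they are multiples of the optimal strategies of $B$. Thus (i) holds if and only if $B$ is sign-solvable and every realization has value zero.

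In case (ii), we have $T^{-1}\ge0$. Normalizing the positive vectors $\mathbf 1^\top T^{-1}$ and $T^{-1}\mathbf 1$ gives optimal strategies with positive value. The rows of $N$ earn less than this value and are inessential.

In case (iii), the matrix $-B^\top$ has the same form after permutations, so we may assume that the value $v$ of a given realization is nonnegative. For an optimal $p$, the inequality $p^\top B\ge0$ shows that $p_i>0$ implies $p_{i+1}>0$. Hence $p>0$. An optimal $q$ then satisfies $Bq=v\mathbf 1\ge0$, which gives $q>0$ in the same way. This completes the proof of sufficiency.

Now let $B$ be sign-solvable, with essential rows $I$ and essential columns $J$, and suppose that some realization has nonzero value. For any realization, its submatrix $K$ on $I\times J$ and its value $v$ satisfy

$$Kq=v\mathbf 1,\qquad p^\top K=v\mathbf 1^\top \tag{5}$$

for some positive probability vectors $p,q$. Suppose that $v\neq0$. Positive scalings of rows and columns preserve the sign of $v$. Applying (5) after row scalings shows that every positive vector is the image under $K$ of a vector whose entries have the sign of $v$. Column scalings give the same statement for $K^\top$. Hence $K$ is square and nonsingular, and $vK^{-1}\ge0$.

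If a realization of $K$ is nonsingular, then $v\neq0$ by (5). Its inverse is therefore nonnegative or nonpositive.

Choose a nonzero term of $\det K$ and permute it to the diagonal. Consider the realization $\Sigma+\varepsilon F$, where $\Sigma$ and $F$ contain the signs of the diagonal and off-diagonal entries. Its inverse is $\Sigma-\varepsilon\Sigma F\Sigma+\mathrm O(\varepsilon^2)$. It follows that the entries of the chosen term have a common sign and that all other nonzero entries have the opposite sign.

Replacing $B$ by $-B^\top$ if necessary, assume that the diagonal is positive. Every other nonzero term contains a negative entry, and so it consists of negative entries only. Thus every cycle in the digraph of off-diagonal entries passes through all indices. This digraph is therefore acyclic or a single cycle. Accordingly, $K$ has the form of $T$ in (ii) or the form in (iii).

It remains to examine the other rows and columns. If $v>0$, then $K$ determines $p$, $q$, and $v$ by (5). A column outside $J$ could be scaled down until it pays less than $v$ against $p$, so there is no such column. A positive entry in a row outside $I$ could be increased until that row earns more than $v$ against $q$, so there is no such entry. Symmetrically, $v<0$ implies that there is no row outside $I$.

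In the triangular case $v$ is positive, and we obtain (ii). In the cyclic case, making the positive or the negative entries dominant gives values of both signs. Hence $B=K$, and we obtain (iii). □

## 8 Volterra Systems with Self-Limitation

Finally, we extend Theorem 4.1 beyond conservative systems. Fix a vertex $\tau$ of a pattern $D$ and a set $K\subseteq V\setminus\{\tau\}$. For $A\in\mathcal Q(D)$ and a vector $d\ge0$ with support $K$, put

$$g_i(x)=(Ax)_i-d_ix_i\qquad(i\ne\tau).$$

With $x_\tau=1$, the equations $\dot x_i=x_ig_i(x)$ form Volterra's predator–prey system [19], with growth rates $a_{i\tau}$ and self-limitation $d_i$. A *positive equilibrium* is a positive solution of $g(x)=0$ with $x_\tau=1$.

Let $D_K$ arise from $D$ by adding a *damping arc* $(\tau,i)$ for each $i\in K$, even if it is parallel or opposite to an existing arc. We supplement (1) with the flow $d_ix_i^2$ on this arc. The net outflow at $i\ne\tau$ is then $x_ig_i(x)$. Hence every solution of $g(x)=0$ gives a flow that is conserved at all vertices, including $\tau$.

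An ear of a strong set of $D_K$ is *bad* if it contains no damping arc and has an odd number of interior vertices.

**Theorem 8.1.** *Suppose that $D_K$ is connected. A positive equilibrium exists for all $(A,d)$ as above if and only if $D_K$ is strong and none of its strong sets has a bad ear.*

*Proof.* Suppose that a positive equilibrium always exists. It gives a positive circulation, so $D_K$ is strong. Assume that a strong set $S$ has a bad ear, and choose them so that their union is largest. Extend this union to $V$ by further ears, none of which is bad.

Define $\sigma$ on $S$, on the bad ear, and on the later ears without damping arcs as in the proof of Theorem 4.1. Any other ear contains exactly one damping arc, and we keep $\sigma$ constant on each side of that arc. Reverse the arcs of $D$ whose ends have different signs, and keep all damping arcs. The resulting digraph is strong. A positive circulation on it defines $(A,d)$ with $g(\sigma)=0$. We may replace $\sigma$ by $-\sigma$ so that $\sigma_\tau=1$.

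Since $\sigma$ has a negative entry, the segment from a positive equilibrium to $\sigma$ contains a point $x\ge0$ with $x_\tau=1$, $g(x)=0$, and support $X\ne V$. Some arc $(y,u)$ enters $X$. It is an arc of $D$, because $\tau\in X$. Halving its weight makes $g_y(x)$ negative and leaves the other $g_i(x)$ zero.

Let $z$ be a positive equilibrium of the modified system, and put $h=x-z$. Then $h_\tau=0$, and

$$0<-z_yg_y(x)=\sum_{i\ne\tau}h_ig_i(h)=-\sum_i d_ih_i^2\le0,$$

a contradiction.

Conversely, suppose that $D_K$ is strong and has no bad ear. We claim that, for any parameters, every nonzero $x\ge0$ with $g(x)=0$ and $(Ax)_\tau\le0$ is positive.

Assume that its support $X$ is not $V$. If $\tau\notin X$, then no flow enters $\tau$, and so $X\cap K=\emptyset$. Thus, whether or not $\tau\in X$, no damping arc enters $X$ from outside, and the flow is a positive circulation on $D_K[X]$. The components of $D_K[X]$ are therefore strong. Each receives an arc of $D$ from some $y\notin X$. Since $(Ax)_y\le0$, this vertex receives an arc of $D$ from $X$. We obtain a cyclic sequence (2) whose connecting arcs belong to $D$.

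Let $S$ be the component in this sequence that contains $\tau$, or any of its components if there is none. The other components in the sequence contain no damping arc. Each can be built from one vertex by ears that are not bad, and hence has odd cardinality. The sequence therefore has an odd number of vertices outside $S$. These vertices can be added to $S$ by ears consisting of arcs of $D$, and one of these ears must be bad. This proves the claim.

Let $\Omega$ be the set of parameters that admit a positive equilibrium. It is nonempty because $D_K$ is strong. Every solution of $g(x)=0$ satisfies

$$x_\tau(Ax)_\tau=-\sum_i d_ix_i^2 .$$

Hence $(Ax)_\tau\le0$ whenever $x_\tau>0$. Normalizing positive solutions to have sum one and applying the claim to their limits shows that $\Omega$ is closed in the parameter space.

For parameters in $\Omega$, the solutions of $g(x)=0$ form a line. Otherwise there would be a nonzero solution $h$ with $h_\tau=0$. Moving from a positive equilibrium along $h$ or $-h$ until an entry vanishes would then contradict the claim. The $|V|-1$ equations thus have full rank, so the positive equilibrium persists under small changes of the parameters. Hence $\Omega$ is open. Since the parameter space is connected, $\Omega$ is the whole space. □
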